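# Sharp Conditions for Using Covariate-Dependent Error Variances in Misspecified Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model fitted to a non-linear regression function $f$ estimates the best linear approximation to $f$. When the responses have known error variances that depend on the covariates, weighted least squares is generally inconsistent for this target. We determine when any estimator can still use the variances to improve on ordinary least squares (OLS). We assume bounded regressors, a non-degenerate design, and variances bounded above and below.

First let the design and the dependence be otherwise arbitrary, and let $f$ lie in a bounded, convex, symmetric class that contains the small linear functions. The semiparametric variance can be attained uniformly if and only if the fat-shattering dimension of the class at scale $\gamma$ is $o(\gamma^{-2})$. A uniform improvement on OLS, wherever OLS exceeds that variance by a fixed amount, is possible if and only if the dimension is $O(\gamma^{-2})$.

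Next let $f$ and the conditional mean precision be Hölder functions of $d$ covariates, with positive exponents $\alpha_1$ and $\alpha_2$. At every suitably regular law, the local minimax risk equals the semiparametric variance if $\alpha_1+\alpha_2>d/2$ and the OLS sandwich variance if $\alpha_1+\alpha_2<d/2$. On the boundary it lies strictly between the two whenever they differ.

## 1 Introduction

Measurements often arrive with error bars, and the models fitted to them are often wrong. Suppose we observe independent copies $(x_i,\sigma_i,y_i)$, $1\le i\le n$, of
$$y=f(x)+\sigma\epsilon,$$
where $\epsilon$ is independent of $(x,\sigma)$, with mean $0$ and variance $1$. Given regressors $\phi(x)\in\mathbb R^p$, the best linear approximation to $f$ has coefficient vector
$$\beta=\mathbb E[\phi\phi^T]^{-1}\mathbb E[\phi f].$$

Long [11] studied how the $\sigma_i$ should enter an estimate of $\beta$. When $\sigma$ and $x$ are independent, he showed that the best weights depending on $\sigma$ have the form $(\sigma^2+\Delta)^{-1}$. When they are dependent, he showed that such weighted estimators generally converge to the wrong limit, and he suggested that OLS may then be preferable. This leaves open whether the failure belongs to weighted least squares or to the problem itself.

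We show that either can happen, and we locate the boundary. For arbitrary dependence and a convex symmetric class of regression functions, the answer is decided by
$$D=\limsup_{\gamma\to0}\gamma^2\,\mathrm{fat}(\gamma),$$
where $\mathrm{fat}$ is the fat-shattering dimension of the class. Uniformly over non-degenerate designs, all of the gain predicted by semiparametric theory is available if $D=0$. Some but not all of it is available if $0<D<\infty$. None of it can be guaranteed if $D=\infty$.

Smoothness of the dependence can compensate for roughness of $f$. For Hölder models we find the exact local minimax constant, at regular laws, on both sides of the line $\alpha_1+\alpha_2=d/2$. Below the line OLS is locally minimax among all estimators, although it ignores the error bars. The rate is root $n$ throughout, and it is the constant that jumps.

Section 2 gives motivation and a heuristic. Section 3 contains the assumptions, related work and results. Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

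## 2 Dependent Error Variances in Astronomy

The uncertainty of a brightness measurement depends on how faint the source is and on the observing conditions. For a variable star, the first effect ties $\sigma$ to the phase $x$. The second leaves $\sigma$ random given $x$. To make independence plausible, Long's main analysis kept only the 238 brightest of 450 light curves.

The following heuristic shows what dependence can do. Divide the covariate space into many more cells than there are observations. In each cell, raise or lower $f$ by $\gamma$, and raise or lower the chance of a precise measurement by $\rho$. If the two signs tend to agree, the precise responses are shifted relative to the others by an amount of order $\gamma\rho$. OLS is not biased by this shift, but a method that favors precise responses is.

The shift could be removed by comparing observations in the same cell, but few observations share a cell. So the error bars should be useless when $\gamma\rho\gg n^{-1/2}$.

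Under arbitrary dependence $\rho$ can be a constant. The question is then whether $f$ can oscillate freely by more than $n^{-1/2}$ at more than $n$ points. In a Hölder model, cells of side $n^{-1/d}$ allow $\gamma\rho\approx n^{-(\alpha_1+\alpha_2)/d}$. These two calculations predict the thresholds proved below.

## 3 Asymptotic Theory

### 3.1 Problem Setup and Related Literature

A law $P$ consists of the joint distribution $\nu$ of $(x,\sigma)$, the function $f$, and the distribution of $\epsilon$. The marginal distribution of $x$ is called the design.

**Assumptions 1 (Regressors and Variances).** The covariate takes values in a standard Borel space $\mathcal X$. The known function $\phi$ is bounded and measurable, and its first coordinate is $1$. There are constants $0<\sigma_{\min}<\sigma_{\max}$ and $\kappa>0$ such that every law considered has $\sigma\in[\sigma_{\min},\sigma_{\max}]$ and $\mathbb E[\phi\phi^T]\succeq\kappa I$. At least one design has $\mathbb E[\phi\phi^T]\succ\kappa I$.

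Define
$$\ell(x)=\mathbb E[\phi\phi^T]^{-1}\phi(x),\qquad g=f-\phi^T\beta,\qquad A=\mathbb E[|\ell|^2g^2],$$
$$v(x)=\mathbb E[\sigma^2\mid x],\qquad m(x)=\mathbb E[\sigma^{-2}\mid x].$$
An estimator is a sequence of possibly randomized functions of the data. Its risk is
$$R_n(\widehat\beta,P)=n\,\mathbb E_P|\widehat\beta-\beta|^2 .$$

To keep its risk finite, we set the OLS estimator to zero when $n^{-1}\sum\phi(x_i)\phi(x_i)^T$ has an eigenvalue below $\kappa/2$. Uniformly over laws with $f$ bounded by a constant, its risk converges to
$$V_{\rm OLS}(P)=A+\mathbb E[|\ell|^2v].$$
This is the trace of the sandwich variance [5, 19].

Now let
$$\zeta_i=\ell(x_i)\left(\frac{\sigma_i^{-2}}{m(x_i)}-1\right).\tag{3.1}$$
The infeasible estimator $\widehat\beta_{\rm OLS}+n^{-1}\sum\zeta_i(y_i-f(x_i))$ has limiting risk
$$V_*(P)=A+\mathbb E[|\ell|^2/m].$$
This is the semiparametric variance for unrestricted $f$ and normal errors. General calculations of such bounds are in [1, 4]. Write $\mathrm{gap}(P)=V_{\rm OLS}(P)-V_*(P)$. By Jensen's inequality the gap is positive unless $\sigma$ is a function of $x$.

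Information bounds need not be attainable [14, 15]. The closest earlier lower bound is that of Robins, Tchetgen Tchetgen, Li and van der Vaart [16]. For missing data and conditional covariance functionals, they show that the root $n$ rate is lost when two smoothness exponents sum to less than $d/2$. We borrow their device of perturbing two functions by signed bumps. Related rate results for variance estimation are in [3, 18]. In our problem the rate is never lost, and the lower bound must instead recover the exact sandwich constant. Shattering dimensions appear in lower bounds for off-policy estimation in [13].

For upper bounds we adapt two known methods. One is minimax linear weighting [2, 7, 17], whose efficiency Hirshberg and Wager [9] established under Donsker conditions. Our condition is necessary as well as sufficient, and it admits classes that are not Donsker. The other method projects two variables off the same approximating space, so that the bias is a product of approximation errors, as in Donald and Newey [6].

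### 3.2 Arbitrary Dependence

**Assumptions 2 (Convex Class).** The class $\mathcal F$ of measurable functions is uniformly bounded, convex, and symmetric about $0$. It contains $\phi^Tb$ for all $b$ in a neighborhood of $0$. It has a countable subset that is dense for pointwise convergence. The model $\mathcal P$ consists of all laws that satisfy Assumptions 1 and have $f\in\mathcal F$.

Points $x_1,\dots,x_J$ are *$\gamma$-shattered* by a class if there are levels $h_j$ such that, for every $\lambda\in\{\pm1\}^J$, some member satisfies $\lambda_j(f(x_j)-h_j)\ge\gamma$ for all $j$. The fat-shattering dimension is the supremum of such $J$ [10]. Write $\mathrm{fat}(\gamma)$ for that of $\mathcal F$, and let $D=\limsup_{\gamma\to0}\gamma^2\mathrm{fat}(\gamma)$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) There is an estimator with*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \{R_n(\widehat\beta,P)-V_*(P)\}\le0\tag{3.2}$$
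*if and only if $D=0$.*

*(ii) There is, for every $\delta_0>0$, an estimator with*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ \mathrm{gap}(P)\ge\delta_0}\ \{R_n(\widehat\beta,P)-V_{\rm OLS}(P)\}<0\tag{3.3}$$
*if and only if $D<\infty$.*

*Both statements remain true if the errors are known to be normal.*

The proof is in Section A.3. No condition is placed on $m$, and the estimator in part (i) does not estimate it.

### 3.3 Smooth Dependence

Theorem 3.1 concerns the worst design. For Hölder models we obtain the exact constant near individual laws.

For a function on $[0,1]^d$, let $\|\cdot\|_\alpha$ be the usual Hölder norm. It bounds the derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants of exponent $\alpha-\lceil\alpha\rceil+1$ of the highest of these.

**Assumptions 3 (Smoothness).** We have $\mathcal X=[0,1]^d$ and $\phi$ is continuous. Fix $\alpha_1,\alpha_2,L_1,L_2>0$. The model $\mathcal P$ consists of all laws that satisfy Assumptions 1 and have $\|f\|_{\alpha_1}\le L_1$ and, for some version of $m$, $\|m\|_{\alpha_2}\le L_2$.

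Call a law in this model *regular* if:

- its errors are normal and its design has a bounded density;
- the bounds involving $\kappa$, $L_1$ and $L_2$ are strict;
- each $\mathbb E[\sigma^{2j}\mid x]$, $j\ge1$, has a version with finite $\|\cdot\|_{\alpha_2}$ norm.

The last condition holds, for example, when $\sigma$ is independent of $x$.

Let $\mathrm{dist}(P,P_0)=\|\nu-\nu_0\|_{TV}+\|f-f_0\|_\infty$. Define the local minimax risk
$$\underline M(P_0)=\lim_{\delta\to0}\ \liminf_{n\to\infty}\ \inf_{\widehat\beta}\ \sup_{P\in\mathcal P:\ \mathrm{dist}(P,P_0)\le\delta}R_n(\widehat\beta,P),$$
and define $\overline M(P_0)$ in the same way with $\limsup$.

**Theorem 3.2.** *Suppose Assumptions 1 and 3 hold and $P_0$ is regular.*

*(i) If $\alpha_1+\alpha_2>d/2$, then $\underline M(P_0)=\overline M(P_0)=V_*(P_0)$. Moreover, one estimator satisfies (3.2) over the whole model.*

*(ii) If $\alpha_1+\alpha_2<d/2$, then $\underline M(P_0)=\overline M(P_0)=V_{\rm OLS}(P_0)$.*

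*(iii) If $\alpha_1+\alpha_2=d/2$ and $\mathrm{gap}(P_0)>0$, then*
$$V_*(P_0)<\underline M(P_0)\le\overline M(P_0)<V_{\rm OLS}(P_0).$$

The proof is in Section A.4. The least favorable laws in part (ii) change with $n$, but the obstruction also occurs at fixed laws. Let $\overline{\mathcal P}$ be the closure of the regular laws under $\mathrm{dist}$, with the errors kept normal.

**Corollary 3.1.** *Suppose Assumptions 1 and 3 hold and $\alpha_1+\alpha_2<d/2$. For every estimator,*
$$\limsup_{n\to\infty}R_n(\widehat\beta,P)\ge V_{\rm OLS}(P)$$
*for all $P$ in a dense $G_\delta$ subset of $\overline{\mathcal P}$.*

The proof is in Section A.5.

### 3.4 The Estimators

All of our estimators have the form
$$\widehat\beta_c=\widehat\beta_{\rm OLS}+\frac cn\sum_{i=1}^nz_iy_i,\qquad 0\le c\le1,\tag{3.4}$$
where the vectors $z_i$ do not depend on the responses. They are chosen to cancel noise in OLS while being nearly orthogonal to $f$.

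For Theorem 3.1, the $z_i$ minimize the conditional variance subject to a bound on $\sup_{f\in\mathcal F}|\sum z_if(x_i)|$. For Theorem 3.2, they are rescaled residuals from polynomial regressions of $\sigma_i^{-2}$ on $x_i$ within small groups of neighbors. We take $c=1$ when $V_*$ is attainable and a small $c$ in the boundary cases.

## 4 Examples

**Light curves.** Let $x\in[0,1]$ be the phase at a known period, let $\phi$ consist of $1$ and finitely many harmonics, and let $\mathcal F$ bound the supremum and total variation of $f$. Then $\mathrm{fat}(\gamma)=O(1/\gamma)$. So $V_*$ is attainable even if the curve has jumps and the error bars depend on phase arbitrarily.

**The size of the jump.** In Long's simulation, $\sigma$ equals $0.01$, $0.1$ and $1$ with probabilities $0.05$, $0.9$ and $0.05$. Take a regular $P_0$ with this distribution of $\sigma$, independent of $x$, and with $f_0$ linear. Then
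$$V_{\rm OLS}/V_*=\mathbb E[\sigma^2]\,\mathbb E[\sigma^{-2}]\approx35.$$
Suppose we know only that $f$ and $m$ lie in Lipschitz balls. The whole factor of 35 can be gained for $d\le3$, part of it for $d=4$, and none of it for $d\ge5$.

**Classes near the boundary.** Let $\mathcal X=\mathbb N$ and $\phi=1$. Let $\mathcal F$ consist of the functions $b+u$ with $|b|\le1$ and $|u(j)|\le a_j$. Then $\mathrm{fat}(\gamma)$ differs from $\#\{j:a_j\ge\gamma\}$ by at most one. For $a_j^2=j^{-1}(\log(j+1))^{\theta}$, we get $D=0$, $1$ and $\infty$ when $\theta=-1$, $0$ and $1$.

In the first case $V_*$ is uniformly attainable. Yet the class is not Donsker for the design $p_j\propto\{j\log j\,(\log\log j)^2\}^{-1}$, $j\ge3$, because $\sum a_j\sqrt{p_j}=\infty$.

## 5 Discussion

Long's suggestion to use OLS under dependence is exactly right, in the local minimax sense, for Hölder models below the line $\alpha_1+\alpha_2=d/2$. Above that line, or for convex classes with $D=0$, a linear correction to OLS attains the semiparametric variance despite the dependence.

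Several questions remain. We do not identify the exact constant in the boundary cases. Our estimators use knowledge of the class or of the smoothness exponents. The number of regressors is fixed, and non-linear parameters such as the period are not covered.

## Appendix A: Technical Notes

We write $\ell_i=\ell(x_i)$, and similarly for other functions. Constants $C$ do not depend on $n$ or $P$. In the upper bounds, $o(1)$ is uniform over the model.

### A.1 The Risk of the Corrected Estimator

Define
$$G_n=\frac1{\sqrt n}\sum\ell_ig_i,\qquad b_n=\frac1{\sqrt n}\sum z_if(x_i),\qquad Q_n=\mathbb E\Big[\frac1n\sum|\ell_i+z_i|^2\sigma_i^2\Big].$$

**Lemma A.1.** *Let the $z_i$ be functions of $(x_j,\sigma_j)_{j\le n}$ and of independent randomization. Suppose $f$, $n^{-1}\sum|z_i|^2$ and $\mathbb E|b_n|^2$ are uniformly bounded. Then*
$$R_n(\widehat\beta_c,P)\le V_{\rm OLS}-c\,\mathrm{gap}+c\big(Q_n-\mathbb E[|\ell|^2/m]\big)+2c\,\mathbb E[G_n\cdot b_n]+c^2\mathbb E|b_n|^2+o(1).$$

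*Proof.* Let $B$ and $\widehat B$ be the inverses of the population and sample Gram matrices. The event on which OLS is set to zero depends only on the $x_i$ and has exponentially small probability. Off that event,
$$\sqrt n(\widehat\beta_{\rm OLS}-\beta)=\widehat B\,n^{-1/2}\sum\phi_i(g_i+\sigma_i\epsilon_i),$$
and $\|\widehat B-B\|$ has fourth moment $O(n^{-2})$. Integrating out the $\epsilon_i$ and applying Cauchy–Schwarz shows that replacing $\widehat B$ by $B$ costs $o(1)$ in $L^2$. Therefore
$$R_n(\widehat\beta_c,P)=\mathbb E|G_n+cb_n|^2+\mathbb E\Big[\frac1n\sum|\ell_i+cz_i|^2\sigma_i^2\Big]+o(1).$$
Here $\mathbb E|G_n|^2=A$. By convexity the second term is at most $(1-c)\mathbb E[|\ell|^2v]+cQ_n$. ∎

Both constructions reserve the first $\lfloor\sqrt n\rfloor$ observations as a pilot sample, with $z_i=0$ there. The pilot contributes $o(1)$ to $G_n$ in $L^2$.

Let $\widehat\ell$ be $\phi$ multiplied by the inverse pilot Gram matrix, or $\widehat\ell=0$ if that matrix has an eigenvalue below $\kappa/2$. Then $\widehat\ell$ is bounded and $\mathbb E\|\widehat\ell-\ell\|_\infty^2=o(1)$.

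### A.2 A Lower Bound

For each $n$ in an infinite set of integers, suppose we are given the following.

- A reference law $P_0$ with normal errors, design $\mu$, conditional distribution $\nu(d\sigma\mid x)$ and regression function $f_0$. The symbols $\ell,g,m,v,A,\mathbb E_0$ refer to $P_0$. Put $\Lambda=vm-1\ge0$.
- Disjoint cells $C_1,\dots,C_J$ with $n\mu(C_j)\le k$, and a function $\psi:\mathcal X\to[0,1]$ vanishing off their union.
- Functions $a,q:\mathcal X\to\mathbb R^p$, with $q$ equal to a constant $q_j$ on $C_j$.
- Numbers $\gamma>0$, $0<\rho\le1/(2\sigma_{\max}^2)$ and $0<\tau\le1/2$.

Assume that $f_0,a,q,k$ are bounded uniformly in $n$ and that $\gamma\to0$.

Fix $H>0$. For $t\in[-H,H]^p$ and $\lambda,\lambda'\in\{\pm1\}^J$, let $P_{t,\lambda,\lambda'}$ have normal errors and
$$\begin{aligned}
&\text{design}&&\mu_t=(1+n^{-1/2}\,t\cdot\ell g)\,\mu,\\
&\text{conditional distribution}&&\{1+\rho\lambda'_j\psi(x)(\sigma^2-v(x))\}\,\nu(d\sigma\mid x),\\
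&\text{regression function}&&f_0+n^{-1/2}\,t\cdot a+\gamma\lambda_j\psi,
\end{aligned}$$
where $j$ is the cell containing $x$. Since $\mathbb E_0[\ell g]=0$, this is a law for large $n$. Its conditional mean precision is
$$m-\rho\lambda'_j\psi\Lambda.\tag{A.1}$$

**Lemma A.2.** *Fix $s\in[0,1]$. There is a prior on these laws, with each $\lambda_j'$ uniform on $\{\pm1\}$, under which the average of $R_n$ for any estimator is at least*
$$A+\mathbb E_0\big[2\ell\cdot a-|a|^2m+2s\psi^2\Lambda\,a\cdot q\big]-s^2W-C/H^2-o(1),\tag{A.2}$$
*where*
$$W=\frac{\mathbb E_0[\psi^4|q|^2v\Lambda]}{1-\tau}+Ck(1+k)+\frac C{\tau^2n\gamma^2\rho^2}.$$
*Here $C$ depends only on $p$, $\sigma_{\min}$, $\sigma_{\max}$ and the bound on $q$.*

*Proof.* We use the van Trees argument [8] in the model obtained by averaging over the signs.

**1. The prior.** Introduce a second parameter $r\in[-H',H']^p$. Give all coordinates of $t$ and $r$ independent squared-cosine densities on their intervals. Their Fisher informations are $\pi^2/H^2$ and $\pi^2/H'^2$.

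Given $(t,r)$, let the pairs $(\lambda_j,\lambda_j')$ be independent, with uniform marginals and
$$\mathbb E[\lambda_j\lambda_j']=\tau_j:=\frac{r\cdot q_j}{\sqrt n\,\gamma\rho}.$$
Taking $H'=\tau\sqrt n\gamma\rho/C$ ensures $|\tau_j|\le\tau$.

**2. The target.** Let $B_t$ be the inverse Gram matrix of $\mu_t$ and let $\beta_0=\beta(P_0)$. Then
$$\beta(P_{t,\lambda,\lambda'})-\beta_0=B_t\int\phi\,(g+n^{-1/2}t\cdot a+\gamma\lambda_j\psi)\,d\mu_t.$$
The part involving $\lambda$ has second moment at most $C\gamma^2\sum\mu(C_j)^2\le C\gamma^2k/n=o(1/n)$. The remainder is $n^{-1/2}\Gamma t+O(1/n)$, where $\Gamma=\mathbb E_0[\ell(g^2\ell+a)^T]$. It is therefore enough to bound $\mathbb E|Z|^2$ from below, where
$$Z=\sqrt n(\widehat\beta-\beta_0)-\Gamma t.$$

We may assume $\widehat\beta$ is bounded, by projecting it onto a ball containing all the targets. Let $S_t$ and $S_r$ be the scores of the data in the mixture model. Let $S$ be $S_t+sS_r$ plus the same combination of the prior scores. Integration by parts gives $\mathbb E[Z\cdot S]=\operatorname{tr}\Gamma$.

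The prior scores are orthogonal to each other and to the data scores. Since $|Z|^2\ge2Z\cdot S-|S|^2$,
$$\mathbb E|Z|^2\ge2A+2\mathbb E_0[\ell\cdot a]-\mathbb E|S_t+sS_r|^2-\frac{p\pi^2}{H^2}-\frac{s^2p\pi^2}{H'^2}.\tag{A.3}$$

**3. Information about $t$.** If the signs were observed, the score for $t$ would be
$$S^\circ=\frac1{\sqrt n}\sum_i\Big\{\frac{\ell_ig_i}{1+n^{-1/2}t\cdot\ell_ig_i}+\frac{a_i\epsilon_i}{\sigma_i}\Big\}.$$
The score $S_t$ is its conditional expectation given the data and $(t,r)$. Averaging (A.1) over $\lambda'$ gives
$$\mathbb E|S_t|^2\le\mathbb E|S^\circ|^2=A+\mathbb E_0[|a|^2m]+o(1).\tag{A.4}$$

**4. Information about $r$.** Put $e_i=y_i-f_0(x_i)-n^{-1/2}t\cdot a_i$. Given $(t,r)$ and the covariates, data in different cells are independent. Summing over the four sign pairs shows that the density in cell $j$, relative to its density at $\tau_j=0$, is $1+\tau_j\xi_j$. Here
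$$\xi_j=\tanh\Big(\gamma\sum_{x_i\in C_j}\frac{\psi_ie_i}{\sigma_i^2}\Big)\tanh\Big(\sum_{x_i\in C_j}\operatorname{artanh}\{\rho\psi_i(\sigma_i^2-v_i)\}\Big).$$
Thus $S_r=(\sqrt n\gamma\rho)^{-1}\sum_jq_j\xi_j/(1+\tau_j\xi_j)$, a sum of conditionally independent centered terms. Writing $\mathbb E'$ for expectation at $r=0$,
$$\mathbb E|S_r|^2\le\frac{\sum_j|q_j|^2\,\mathbb E'\xi_j^2}{(1-\tau)\,n\gamma^2\rho^2}.$$

Condition on the $x_i$ and $\sigma_i$, and let $u=\gamma^2\sum_{x_i\in C_j}\psi_i^2/\sigma_i^2$. At $r=0$, the first factor of $\xi_j$ is the posterior mean of $\lambda_j$. Its second moment therefore equals its covariance with $\lambda_j$. With $N_0$ standard normal, this covariance is
$$\mathbb E\tanh(u+\sqrt u\,N_0)\le u,$$
because $\tanh$ is odd and 1-Lipschitz.

Let $N_j$ be the number of observations in $C_j$. If $N_j=1$, the second factor of $\xi_j$ is $\rho\psi_i(\sigma_i^2-v_i)$. Since $\mathbb E_0[(\sigma^2-v)^2/\sigma^2\mid x]=v\Lambda$, this case contributes at most $n\gamma^2\rho^2\int_{C_j}\psi^4v\Lambda\,d\mu_t$ to $\mathbb E'\xi_j^2$.

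In general the second factor is at most $C\rho N_j$ in absolute value. By the factorial moments of the binomial distribution, the case $N_j\ge2$ contributes at most
$$C\gamma^2\rho^2\,\mathbb E[N_j^3;N_j\ge2]\le C\gamma^2\rho^2\,n\mu(C_j)\,k(1+k).$$
Hence
$$\mathbb E|S_r|^2\le(1-\tau)^{-1}\mathbb E_0[\psi^4|q|^2v\Lambda]+Ck(1+k)+o(1).\tag{A.5}$$

**5. The cross term.** Let $j(i)$ be the cell of $x_i$, and put
$$Y=\frac\gamma{\sqrt n}\sum_i\frac{a_i\psi_i\lambda_{j(i)}}{\sigma_i^2}.$$
Because $e_i=\gamma\lambda_{j(i)}\psi_i+\sigma_i\epsilon_i$, the sum $S^\circ+Y$ is a function of the data and $t$ alone. Since $S^\circ$ is centered, (A.1) gives
$$\mathbb E[S^\circ+Y\mid t,r]=-\int\psi^2\Lambda\,a\,(q\cdot r)\,d\mu_t.$$
Differentiating in $r$ gives $\mathbb E[(S^\circ+Y)\cdot S_r]=-\mathbb E_0[\psi^2\Lambda\,a\cdot q]+o(1)$.

Fix $(t,r)$. Given the signs, $Y$ has variance $O(\gamma^2)$. Its mean given the signs is a sum of independent terms of size $O(\sqrt n\gamma\mu(C_j))$, so that mean has variance $O(\gamma^2k)$. Thus the variance of $Y$ tends to zero, uniformly in $(t,r)$. As $S_r$ is centered and bounded in $L^2$, we get $\mathbb E[Y\cdot S_r]=o(1)$. Therefore
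$$\mathbb E[S_t\cdot S_r]=\mathbb E[S^\circ\cdot S_r]=-\mathbb E_0[\psi^2\Lambda\,a\cdot q]+o(1).\tag{A.6}$$

Substituting (A.4)–(A.6) into (A.3) proves the lemma. ∎

We will use two choices in (A.2).

- If $a=\ell/m$ and $q=\ell$, the first two terms equal
$$V_*(P_0)+2s\,\mathbb E_0[\psi^2|\ell|^2\Lambda/m].\tag{A.7}$$
Note that $\mathbb E_0[|\ell|^2\Lambda/m]=\mathrm{gap}(P_0)$.
- Suppose $a=v\ell$, $q=\ell$, $s=1$, and $\psi=1$ wherever $\Lambda>0$. If $k\to0$, $\tau\to0$ and $\tau^2n\gamma^2\rho^2\to\infty$, then, apart from $C/H^2+o(1)$, the bound is
$$A+\mathbb E_0[|\ell|^2(2v-v^2m+v\Lambda)]=V_{\rm OLS}(P_0).\tag{A.8}$$

### A.3 Proof of Theorem 3.1

Parts 1–4 prove sufficiency and parts 5–7 prove necessity. We use the following theorem of Mendelson and Vershynin [12, Theorem 1]. There are absolute constants $C_0,c_0>0$ with this property. For any class $\mathcal G$ of functions bounded by $1$, any probability measure, and $0<u<1$, every $u$-separated subset of $\mathcal G$ in $L^2$ has at most
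$$(2/u)^{C_0\,\mathrm{fat}_{\mathcal G}(c_0u)}\tag{A.9}$$
elements.

**1. Balancing.** Let $D<D'<\infty$ and $0<\delta<1/4$. We show that there is a $K_\delta$, depending only on $\delta$, with the following property for all large $n$. For any fixed $x_1,\dots,x_n$ and independent centered variables $\omega_i\in[-1,1]$, with probability at least $1-\delta$ there is a $z\in\mathbb R^n$ such that
$$\frac1n\sum(z_i-\omega_i)^2\le\delta^2,\qquad\sup_{f\in\mathcal F}\Big|\sum z_if(x_i)\Big|\le K_\delta\sqrt{D'n}.\tag{A.10}$$

Use the empirical inner product $\langle z,f\rangle=n^{-1}\sum z_if(x_i)$ and its norm. Let $M\ge2$ and $r=M^4\sqrt{D'/n}$. For $f\in\mathcal F$ with $\|f\|\le r$, let $\bar f$ be $f$ clipped to $[-Mr,Mr]$. Then
$$|\langle\omega,f-\bar f\rangle|\le\|f\|^2/(Mr)\le r/M.$$

A set that is $u$-shattered by the functions $\bar f/(Mr)$ is $uMr$-shattered by $\mathcal F$. By (A.9), these functions have an $M^{-2}$-net whose log cardinality, for large $n$, is at most
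$$C_0\,\mathrm{fat}(c_0r/M)\log(2M^2)\le CnM^{-4}.$$
The maximal inequality for finitely many sub-Gaussian variables now gives
$$\mathbb E\sup_{f\in\mathcal F,\ \|f\|\le r}\langle\omega,f\rangle\le r/M+Mr(M^{-2}+CM^{-2})\le Cr/M.$$

Take $M=C/\delta^2$. By Markov's inequality, the supremum is at most $\delta r$ with probability at least $1-\delta$. On that event, scaling $f$ toward $0$ shows that $\langle\omega,f\rangle\le\delta\|f\|$ whenever $\|f\|>r$. The minimax theorem for a bilinear form on convex sets gives
$$\min_{\|z-\omega\|\le\delta}\ \sup_{f\in\mathcal F}\langle z,f\rangle=\sup_{f\in\mathcal F}\{\langle\omega,f\rangle-\delta\|f\|\}\le r.$$
Symmetry of $\mathcal F$ yields (A.10) with $K_\delta=M^4$.

**2. The weights.** In part 3 we select a set $\mathcal S$ of non-pilot indices, using only the covariates and independent randomization. Given the pilot and a random vector $U$, the indices are dropped independently, each with probability at most $\delta$.

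Let $C_1$ bound the coordinates of the $\zeta_i$ in (3.1). Put $z_i=0$ off $\mathcal S$. On $\mathcal S$, let $z$ minimize $\sum_{\mathcal S}|\widehat\ell_i+z_i|^2\sigma_i^2$ subject to
$$\sup_{f\in\mathcal F}\Big|\sum_{i\in\mathcal S}z_{ij}f(x_i)\Big|\le C_1K_\delta\sqrt{D'n},\qquad j=1,\dots,p.$$
The minimizer is unique. It is measurable because countably many constraints suffice. Since $z=0$ is feasible, $\sum|z_i|^2\le Cn$. The constraints give
$$|b_n|\le K:=\sqrt p\,C_1K_\delta\sqrt{D'}.$$

Given the covariates and $\mathcal S$, the $\zeta_i$ are independent and centered. Apply (A.10) on $\mathcal S$ to each coordinate. With probability at least $1-p\delta-o(1)$, some feasible $z'$ has $\sum_{\mathcal S}|z_i'-\zeta_i|^2\le C\delta^2n$.

Compare the minimizer with $z'$ on this event and with $0$ off it. Replacing $\widehat\ell$ by $\ell$ costs $o(1)$, and the indices outside $\mathcal S$ contribute $C\delta+o(1)$. Since $\mathbb E[|\ell_i+\zeta_i|^2\sigma_i^2]=\mathbb E[|\ell|^2/m]$,
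$$Q_n\le\mathbb E[|\ell|^2/m]+C\delta+o(1).\tag{A.11}$$

**3. The choice of $\mathcal S$.** When $D>0$ the bias $b_n$ need not be small. We thin the sample at random to make it nearly uncorrelated with $G_n$.

Fix $0<\eta\le\delta$. From the countable dense subset of $\mathcal F$, choose greedily a maximal $\eta$-separated set in the empirical $L^2$ norm of the pilot. By (A.9), its size is bounded in terms of $\eta$.

The covering bound (A.9) and symmetrization also give a law of large numbers for the functions $(f-f')^2$, uniformly over $f,f'\in\mathcal F$ and over designs. So the net element $f_*$ nearest to the true $f$ satisfies $\mathbb E\|f-f_*\|_{L^2(P)}^2\le\eta^2+o(1)$.

Let $e_1=1$. Let $e_2,\dots,e_N$ be the products of a coordinate of $\phi$ with either a coordinate of $\phi$ or a net element, each mapped into $[0,1]$ by a fixed affine map. Draw $U$ uniformly from $[1/2,1]^N$. Keep the non-pilot index $i$ with probability
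$$\theta_U(x_i)=1-\frac\eta N\sum_{l=1}^NU_le_l(x_i).$$

Condition on the pilot and fix a coordinate $j$. Let $e$ be the $j$th coordinate of $\ell\,(f_*-\phi^T\beta)$, minus its mean. Then $e=\sum w_le_l$ with $\sum|w_l|\le C$. Put
$$\widetilde G=\frac1{\sqrt n}\sum_{i\in\mathcal S}\frac{e(x_i)}{\theta_U(x_i)}.$$

The variable $b_{nj}$ is a function of $\mathcal S$ and the retained pairs $(x_i,\sigma_i)$ only. Moving $U$ in the direction $w$ does not change the probability that an index is dropped, because $e$ has mean zero. Differentiating the likelihood of this censored sample gives
$$\sum_lw_l\frac\partial{\partial U_l}\mathbb E[b_{nj}\mid U]=-\frac{\eta\sqrt n}N\,\mathbb E[b_{nj}\widetilde G\mid U].$$
By the fundamental theorem of calculus, the average of the left side over $U$ is at most $4K\sum|w_l|$ in absolute value. Hence $\mathbb E[b_{nj}\widetilde G]=o(1)$.

Given $U$, the non-pilot part of $G_{nj}-\widetilde G$ is a normalized sum of independent centered terms. Each has second moment at most $C(\|f-f_*\|_{L^2(P)}^2+\eta)$. Therefore
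$$|\mathbb E[G_n\cdot b_n]|\le CK\sqrt\eta+o(1).$$
Since $K$ does not depend on $\eta$, we can choose $\eta$ so that $CK\sqrt\eta\le\delta$.

**4. Sufficiency.** Lemma A.1, (A.11) and part 3 give
$$R_n(\widehat\beta_c,P)\le V_{\rm OLS}-c\,\mathrm{gap}+Cc\delta+c^2K^2+o(1),$$
where $C$ does not depend on $\delta$ or $D'$.

If $D<\infty$, choose $\delta$ with $C\delta\le\delta_0/2$ and then choose $c$ small. This gives (3.3).

If $D=0$, take $c=1$ and choose $D'$ so small that $K^2\le\delta$. The risk is then at most $V_*+C\delta+o(1)$. Letting $\delta$ decrease sufficiently slowly with $n$ gives (3.2).

**5. Preparing the shattered sets.** Suppose $\mathcal F$ $\gamma$-shatters $J$ points, by functions $f_\lambda$. At the $j$th point, $(f_\lambda-f_{-\lambda})/2$ has sign $\lambda_j$ and size at least $\gamma$. By comparing support functions, the convex hull of these vectors contains $[-\gamma,\gamma]^J$. So $\mathcal F$ interpolates every vector in that cube.

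We can also force a zero at a given point $x_0$, at the cost of a factor $2$ in $J$ and $3$ in $\gamma$. Split the points into parts $T_1,T_2$, each of size at least $\lfloor J/2\rfloor$. Let
$$d_l=\sup\{|u(x_0)|:u\in\mathcal F,\ u=0\text{ on }T_l\},$$
and label the parts so that $d_2\le d_1$. Given values in $[-\gamma,\gamma]$ on $T_1$, choose $u\in\mathcal F$ taking these values and vanishing on $T_2$. Then $|u(x_0)|\le d_1$. So some $u'\in\mathcal F$ vanishes on $T_1$ and has $u'(x_0)=-u(x_0)/2$. The function $(u+2u')/3\in\mathcal F$ vanishes at $x_0$ and takes one third of the given values on $T_1$. The functions vanishing at $x_0$ again form a convex symmetric class, so this step can be repeated.

By Carathéodory's theorem, some finitely supported design $\mu_1$ has Gram matrix $\succ\kappa I$. Apply the preceding step at each of its support points, and then halve the functions. We obtain sets $T$ of size $J$ and scales $\gamma\to0$ such that every vector $\gamma\lambda$ on $T$ is interpolated by a member of $\frac12\mathcal F$ vanishing on the support of $\mu_1$. If $D>0$ we can arrange $J\gamma^2\ge D_0$ for a constant $D_0>0$. If $D=\infty$ we can arrange $J\gamma^2\to\infty$.

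In Lemma A.2 take $f_0=0$ and
$$\mu=(1-\varepsilon)\mu_1+\varepsilon\,\mathrm{Unif}(T).$$
Here $\varepsilon>0$ is fixed and small enough that the Gram matrix is $\succeq\kappa I$. Since $g=0$, we have $\mu_t=\mu$. The cells are the points of $T$, $\psi$ is the indicator of $T$, and $q=\ell$. On $T$, let $\sigma$ be uniform on $\{\sigma_{\min},\sigma_{\max}\}$.

Because $|\phi|\ge1$, the function $|\ell|$ is bounded below. Hence
$$\mathbb E_0[\psi^2|\ell|^2\Lambda/m]\ge c_1$$
for a constant $c_1>0$ that does not depend on $T$. In both cases below, $a$ is a constant multiple of $\ell$. So $n^{-1/2}t\cdot a\in\frac12\mathcal F$ for large $n$, and each regression function in the lemma agrees $\mu$-almost everywhere with a member of $\mathcal F$.

**6. Necessity in (i).** Let $D>0$. Use the same two-point distribution of $\sigma$ at every $x$. Take $a=\ell/m$, $\tau=1/2$ and $n=kJ$, where the integer $k$ and the number $\rho$ are fixed. Then $n\gamma^2\ge kD_0$, so
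$$W\le W_0:=C(1+k^2)+\frac C{kD_0\rho^2},$$
where we may assume $C\ge c_1$. With $s=c_1/W_0$, (A.7) shows that the average risk is at least
$$V_*(P_0)+c_1^2/W_0-C/H^2-o(1).$$

The perturbed laws have $A(P)=O(\gamma^2)$. Averaging the reciprocal of (A.1) over $\lambda'$ cancels the term linear in $\rho$. So the prior average of $V_*(P)$ is at most $V_*(P_0)+C'\rho^2+o(1)$, with $C'$ independent of $k$ and $\rho$.

As $\rho\to0$, we have $c_1^2/W_0\sim c_1^2kD_0\rho^2/C$. Choose $k$ large, then $\rho$ small, then $H$ large. The prior average of $R_n-V_*$ is then bounded below by a positive constant along our sequence of $n$. No estimator satisfies (3.2).

**7. Necessity in (ii).** Let $D=\infty$. Off $T$, set $\sigma^2=(\sigma_{\min}^2+\sigma_{\max}^2)/2$. Then $v$ is constant and $\Lambda=0$ off $T$.

Take $a=v\ell$ and $n=\lceil\sqrt J/\gamma\rceil$. Then $k=n/J\to0$ and $n\gamma^2\to\infty$. Take $\rho=\tau=(n\gamma^2)^{-1/8}$. By (A.8), the average risk is at least $V_{\rm OLS}(P_0)-C/H^2-o(1)$.

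Since $\rho,\gamma\to0$, all the perturbed laws have $V_{\rm OLS}(P)=V_{\rm OLS}(P_0)+o(1)$ and, eventually, $\mathrm{gap}(P)\ge c_1/2$. As $H$ is arbitrary, (3.3) fails for $\delta_0=c_1/2$. Both lower bounds used normal errors only. ∎

### A.4 Proof of Theorem 3.2

Write $\alpha=\alpha_1+\alpha_2$. Both $V_{\rm OLS}$ and $V_*$ are continuous under $\mathrm{dist}$. For $V_*$ this follows from
$$\mathbb E[|\ell|^2/m]=\sup_a\mathbb E[2\ell\cdot a-|a|^2\sigma^{-2}],$$
where $a$ ranges over functions of $x$ bounded by a large fixed constant. In particular, OLS gives $\overline M(P_0)\le V_{\rm OLS}(P_0)$ for every $\alpha$.

**1. The weights when $\alpha\ge d/2$.** Partition $[0,1]^d$ into of order $n^{1/4}$ equal dyadic cubes. On each cube let $\widehat m$ be the pilot average of $\sigma_i^{-2}$, or $\sigma_{\max}^{-2}$ if the cube is empty. The variance and the empty cubes contribute $O(n^{-1/4})$ to the mean squared error, for any design. The bias vanishes by equicontinuity. Thus $\mathbb E(\widehat m(x)-m(x))^2=o(1)$.

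Fix an integer $k$. Refine the partition into dyadic cubes of side $h$, where $2^{-d}n/k^2<h^{-d}\le n/k^2$. In each cube, take the non-pilot observations in index order and cut them into groups of exactly $k$. At most $n/k$ observations are left over, and they receive $z_i=0$.

For a group $I$ in a cube with center $x_I$, let $\Pi_I$ be the orthogonal projection of $\mathbb R^I$ onto the evaluations of polynomials of degree at most $\lceil\alpha\rceil$. Write $w_I=(\sigma_i^{-2})_{i\in I}$, and define $m_I$ and $f_I$ likewise. Put
$$z_i=\frac{\widehat\ell(x_I)}{\widehat m(x_I)}\,\big[w_I-\Pi_Iw_I\big]_i,\qquad i\in I.$$
Then $\sum|z_i|^2\le Cn$. Taylor's theorem gives
$$|m_I-\Pi_Im_I|\le C\sqrt k\,h^{\alpha_2},\qquad|f_I-\Pi_If_I|\le C\sqrt k\,h^{\alpha_1}.\tag{A.12}$$

**2. The variance.** Write
$$w_I-\Pi_Iw_I=(w_I-m_I)-\Pi_I(w_I-m_I)+(m_I-\Pi_Im_I).$$
Given the covariates, the middle term has mean squared norm at most $C\operatorname{rank}\Pi_I\le C$. The last term is controlled by (A.12). Using the consistency of $\widehat\ell$ and $\widehat m$ and the uniform continuity of $\phi$, we get $n^{-1}\mathbb E\sum|z_i-\zeta_i|^2\le C/k+o(1)$. Hence
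$$Q_n\le\mathbb E[|\ell|^2/m]+Ck^{-1/2}+o(1).$$

**3. The bias.** Split $b_n=b'+b''$ according to $w_I=m_I+(w_I-m_I)$. Given the covariates and the pilot, $b''$ is a sum of independent centered terms. By (A.12), $\mathbb E|b''|^2\le Ch^{2\alpha_1}=o(1)$.

Each group contributes to $\sqrt n\,b'$ a bounded multiple of $(m_I-\Pi_Im_I)\cdot(f_I-\Pi_If_I)$. This is at most $Ckh^\alpha$ in absolute value. So
$$|b'|\le C\sqrt n\,h^\alpha\le C_k\,n^{1/2-\alpha/d}.$$

We next bound the variance of $b'$ given the pilot. Condition also on the cube containing each observation. The group contributions are then independent, so the conditional variance of $b'$ is at most $Ckh^{2\alpha}$.

The conditional mean of $\sqrt n\,b'$ is $\sum_{\mathcal C}\lfloor N_{\mathcal C}/k\rfloor u_{\mathcal C}$. Here $N_{\mathcal C}$ is the non-pilot count in the cube $\mathcal C$, and $u_{\mathcal C}$ is the mean contribution of one group there. Moving one observation changes this sum by at most $Ckh^\alpha$. The Efron–Stein inequality now shows that, given the pilot, $b'$ has variance at most $Ck^2h^{2\alpha}=o(1)$.

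The non-pilot part of $G_n$ is centered given the pilot, and $b'$ is bounded. So $\mathbb E[G_n\cdot b_n]=o(1)$.

**4. The upper bounds.** Lemma A.1 gives
$$R_n(\widehat\beta_c,P)\le V_{\rm OLS}-c\,\mathrm{gap}+Cck^{-1/2}+c^2C_k^2\,n^{1-2\alpha/d}+o(1).$$
If $\alpha>d/2$, take $c=1$ and let $k\to\infty$ sufficiently slowly. This gives (3.2), and hence $\overline M(P_0)\le V_*(P_0)$.

If $\alpha=d/2$ and $\mathrm{gap}(P_0)>0$, take $k$ large and then $c$ small. This gives $\overline M(P_0)<V_{\rm OLS}(P_0)$.

**5. The perturbations.** For the lower bounds we apply Lemma A.2 at $P_0$. Now let the cells be the cubes of side $h$, where $1/h$ is an integer tending to infinity. Since the design density is bounded, the lemma applies with $k=Cnh^d$ whenever $nh^d$ is bounded. Let $q_j$ be the value of $\ell$ at the center of $C_j$. Then $q\to\ell$ uniformly.

Fix $\eta>0$. Let $\psi_0$ be a smooth function with values in $[0,1]$, compactly supported in the open unit cube, and equal to $1$ off a set of volume $\eta$. Let $\psi$ be a rescaled copy of $\psi_0$ on each cell. Then $\mu(\psi\ne1)\le C\eta$. For any signs,
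$$\Big\|\sum_j\lambda_j\psi\,1_{C_j}\Big\|_{\alpha_l}\le C_\eta h^{-\alpha_l},\qquad l=1,2.$$

Regularity gives $\|\Lambda\|_{\alpha_2}<\infty$. Take $\gamma=c_2h^{\alpha_1}$ and $\rho=c_2h^{\alpha_2}$, with $c_2>0$ small depending on $P_0$ and $\eta$. Take $a$ smooth and independent of $n$. By (A.1), all laws in the lemma belong to the model for large $n$, and they converge uniformly to $P_0$ under $\mathrm{dist}$. They are also regular. Indeed, their conditional moments of $\sigma^2$ are sums of products of functions with finite Hölder norm.

**6. The lower bound in (ii).** Since $\alpha<d/2$, we can choose $h$ with $nh^d\to0$ and $nh^{2\alpha}\to\infty$. Then $k\to0$ and $n\gamma^2\rho^2\to\infty$. Take $\tau=(n\gamma^2\rho^2)^{-1/4}$, $s=1$, and $a$ within $\eta$ of $v\ell$ in $L^2(\mu)$. By (A.2) and (A.8), the average risk is at least
$$V_{\rm OLS}(P_0)-C\eta-C/H^2-o(1).$$
Let $\eta\to0$ and $H\to\infty$.

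**7. The lower bounds in (i) and (iii).** Take $h=1/\lceil n^{1/d}\rceil$ and $\tau=1/2$, and let $a$ approximate $\ell/m$ in $L^2(\mu)$. With $s=0$, (A.7) gives $\underline M(P_0)\ge V_*(P_0)$. This completes (i).

For (iii), fix $\eta$ so small that $\mathbb E_0[\psi^2|\ell|^2\Lambda/m]\ge\mathrm{gap}(P_0)/2$. Here $k$ is bounded and $n\gamma^2\rho^2$ is bounded away from zero. So $W\le W_0$ for a constant $W_0$ that does not depend on $a$ or $H$. Letting $a\to\ell/m$ and $H\to\infty$ gives
$$\underline M(P_0)\ge V_*(P_0)+s\,\mathrm{gap}(P_0)-s^2W_0.$$
The right side exceeds $V_*(P_0)$ for small $s>0$. ∎

### A.5 Proof of Corollary 3.1

Hölder balls are compact in the supremum norm, so the constraints of Assumptions 3 are preserved under limits in $\mathrm{dist}$. Thus $\overline{\mathcal P}$ is a complete metric space contained in the model.

The errors are normal and $\sigma\ge\sigma_{\min}$. So convergence in $\mathrm{dist}$ implies convergence in total variation of the law of the data, for each fixed $n$. Hence $R_n(\widehat\beta,\cdot)$ is lower semicontinuous, and
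$$O_N=\bigcup_{n\ge N}\{P\in\overline{\mathcal P}:R_n(\widehat\beta,P)>V_{\rm OLS}(P)-1/N\}$$
is open.

By parts 5 and 6 of Section A.4 and the continuity of $V_{\rm OLS}$, every neighborhood of a regular law contains a regular law in $O_N$. So $O_N$ is dense. By Baire's theorem $\bigcap_NO_N$ is a dense $G_\delta$ set, and the stated inequality holds on it. ∎
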